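# Directional Derivatives of Value Functions Under the Relaxed Mangasarian–Fromovitz Condition: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Bondarevsky, Leschov and Minchenko on directional derivatives of the value function of a parametric nonlinear program. The hypotheses are theirs: the data are twice continuously differentiable, the solution sets are nonempty and uniformly bounded for small perturbations in the given direction, and every unperturbed solution satisfies the relaxed Mangasarian–Fromovitz condition and the strong second-order sufficient condition in that direction. The proof uses only Taylor's formula, the implicit function theorem and linear programming duality. It also shows that the second-order derivative exists without the uniform rank condition previously imposed, and that all extrema in the formulas are attained.

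**Keywords** Parametric optimization · Value function · Constant rank · Second-order directional derivatives

**Mathematical Subject Classification** 90C31 · 49J52

## 1 Introduction

The directional derivatives of a value function measure how the optimal value of a problem responds to a perturbation of its data. Their existence and calculation have been studied under many regularity assumptions [1–9], and the book [8] gives a systematic account. One of the main approaches combines Gollan's directional form of the Mangasarian–Fromovitz condition [4] with a second-order sufficient condition [6, 7].

Bondarevsky, Leschov and Minchenko [10] replaced Gollan's condition by a weaker one, $RMF_{\bar x}$, which is a directional analogue of the constraint qualification studied in [11, 12]. Their main result [10, Theorem 4.1] gives the first derivative and the lower second derivative of the value function. They obtain the second derivative itself under a stronger, uniform rank condition [10, Theorem 4.2]. Their proof uses the theory of essentially active linear inequalities, a theorem on functional dependence, the error bound of [12] for an auxiliary set, and a reparametrization of the perturbation. It treats the two orders separately.

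In this paper we prove both theorems at once, under the hypotheses of the first, and use none of these tools. Two observations make this possible. First, when the implicit function theorem is used to correct an admissible parabola so that it satisfies the essentially active constraints, the correction is automatically $o(t^2)$. This follows in a few lines from the definition of those constraints. Second, the two derivatives together form the lexicographic minimum of a set of pairs of numbers, so one comparison of upper and lower estimates gives their existence, their values and the attainment of the minima.

The other ingredients are known. The use of parabolic arcs, strictly feasible directions and duality for upper estimates is classical [7, 8, 13]. Arcs were constructed under constant rank assumptions in [3, 14] and, to first order, in [10, Theorem 2.1]. Our lower estimate is a condensed form of the Lagrangian argument of Shapiro [6] and Auslender and Cominetti [7]; see also [5] and [10, Lemma 4.3].

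The closest recent work concerns problems without parameters. In [15, 16], constraints satisfying rank conditions are rewritten so that the Mangasarian–Fromovitz condition holds, and in [17] multipliers and their quadratic forms are transferred between the two formulations. Relation (5) below is a primal, parametric counterpart of [17, Lemma 3.6]. One could try to combine such a reduction and transfer with the sensitivity theorem of [7]. The direct argument given here needs none of these three steps.

Section 2 fixes the notation and hypotheses. In Sect. 3 we construct feasible arcs. In Sect. 4 we derive the two estimates and prove the main result, Theorem 4.1.

## 2 The Problem and the Directional Regularity Condition

Let $f$ and $h_1,\dots,h_p$ be twice continuously differentiable on $\mathbb R^n\times\mathbb R^m$, and let $I=\{1,\dots,s\}$, $I_0=\{s+1,\dots,p\}$. The feasible set, the value function and the solution set are

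$$F(x):=\{y\in\mathbb R^m:\ h_i(x,y)\le0\ \ i\in I,\quad h_i(x,y)=0\ \ i\in I_0\},$$

$$\varphi(x):=\inf_{y\in F(x)}f(x,y),\qquad \omega(x):=\{y\in F(x): f(x,y)=\varphi(x)\}.$$

Fix $x^0,\bar x\in\mathbb R^n$ and put $x(t):=x^0+t\bar x$. The standing assumption of [10] is the following.

**(A)** There are $t_0>0$ and a bounded set $Y_0$ such that $\varnothing\ne\omega(x(t))\subset Y_0$ for all $t\in[0,t_0]$.

We are interested in the limits

$$\varphi'(x^0;\bar x):=\lim_{t\downarrow0}\frac{\varphi(x(t))-\varphi(x^0)}{t},\qquad \varphi''(x^0;\bar x):=\lim_{t\downarrow0}\frac{2\,[\varphi(x(t))-\varphi(x^0)-t\varphi'(x^0;\bar x)]}{t^2}.$$

The lower limit of the second quotient is denoted by $D^2_+\varphi(x^0;\bar x)$.

For $y^0\in F(x^0)$ and $\bar y\in\mathbb R^m$, write $z^0=(x^0,y^0)$, $\bar z=(\bar x,\bar y)$ and $I(z^0):=\{i\in I:h_i(z^0)=0\}$. Put $h_0:=f$ and, for $i=0,\dots,p$,

$$a_i:=\nabla_yh_i(z^0),\qquad \ell_i(\bar y):=\langle\nabla h_i(z^0),\bar z\rangle,\qquad q_i(\bar y,\bar v):=\langle a_i,\bar v\rangle+\tfrac12\langle\bar z,\nabla^2h_i(z^0)\bar z\rangle .$$

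The function $q_0(\bar y,\bar v)$ is also denoted by $\Phi(z^0,\bar z,\bar v)$. If $y(t)=y^0+t\bar y+t^2\bar v+o(t^2)$, then Taylor's formula gives

$$h_i(x(t),y(t))=h_i(z^0)+t\,\ell_i(\bar y)+t^2q_i(\bar y,\bar v)+o(t^2),\qquad i=0,\dots,p. \tag{1}$$

The linearized constraints of the first and second orders define the sets

$$\Gamma(z^0;\bar x):=\{\bar y:\ \ell_i(\bar y)\le0\ \ i\in I(z^0),\quad \ell_i(\bar y)=0\ \ i\in I_0\},$$

$$\Gamma^2(z^0,\bar z;\bar x):=\{\bar v:\ q_i(\bar y,\bar v)\le0\ \ i\in I^2(z^0,\bar z),\quad q_i(\bar y,\bar v)=0\ \ i\in I_0\},$$

where $I^2(z^0,\bar z):=\{i\in I(z^0):\ell_i(\bar y)=0\}$. The *essentially active* inequalities are those with indices in

$$I^a(z^0,\bar x):=\{i\in I(z^0):\ \ell_i(\bar y)=0\ \text{ for all }\bar y\in\Gamma(z^0;\bar x)\}.$$

**Definition 2.1** ([10]) The condition $RMF_{\bar x}$ holds at $z^0$ iff $\Gamma(z^0;\bar x)\ne\varnothing$ and the family

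$$b_i(z):=\big(\nabla_yh_i(z),\ \langle\nabla_xh_i(z),\bar x\rangle\big)\in\mathbb R^{m+1},\qquad i\in I_0\cup I^a(z^0,\bar x),$$

has constant rank for $z$ near $z^0$.

**Remark 2.1** The uniform condition $URMF_{\bar x}$ of [10] requires $\Gamma(z^0;\bar x)\neq\varnothing$ and constant rank of $\{b_i(z): i\in I_0\cup K\}$ for every $K\subset I^a(z^0,0)$. It implies $RMF_{\bar x}$, because $I^a(z^0,\bar x)\subset I^a(z^0,0)$. Indeed, if $\bar y\in\Gamma(z^0;\bar x)$ and $e\in\Gamma(z^0;0)$, then $\bar y+e\in\Gamma(z^0;\bar x)$. Hence $\langle a_i,e\rangle=\ell_i(\bar y+e)-\ell_i(\bar y)=0$ for $i\in I^a(z^0,\bar x)$.

## 3 Feasible Arcs of the Multivalued Mapping $F$

The following theorem is the only place where the rank condition is used.

**Theorem 3.1** *Let $RMF_{\bar x}$ hold at $z^0$ and let $\bar y\in\Gamma(z^0;\bar x)$. Then $\Gamma^2(z^0,\bar z;\bar x)$ is nonempty, and for every $v$ in a dense subset of it there is an arc*

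$$y(t)=y^0+t\bar y+t^2v+o(t^2)$$

*such that $y(t)\in F(x(t))$ for all small $t\ge0$.*

*Proof* We omit the arguments of $\Gamma$, $\Gamma^2$, $I^a$, $I^2$, and put $J:=I_0\cup I^a$, $I^-:=I(z^0)\setminus I^a$. Note that $I^a\subset I^2$.

For each $i\in I^-$, some point of the convex set $\Gamma$ satisfies $\ell_i<0$. The average $\hat y\in\Gamma$ of these points satisfies $\ell_i(\hat y)<0$ for all $i\in I^-$. (If $I^-=\varnothing$, take $\hat y=\bar y$.) For $u:=\hat y-\bar y$ we have

$$\langle a_i,u\rangle=0\quad i\in J,\qquad \langle a_i,u\rangle<0\quad i\in I^2\setminus I^a. \tag{2}$$

(1) *Correcting a parabola.* Choose $B\subset J$ so that $\{a_i:i\in B\}$ is a basis of $E:=\operatorname{span}\{a_i:i\in J\}$, and let $v\in\mathbb R^m$ be arbitrary. The map $r\mapsto(\langle a_i,r\rangle)_{i\in B}$ is an isomorphism of $E$ onto $\mathbb R^B$. By the implicit function theorem, there is a $C^2$ function $r(t)\in E$, defined near $t=0$, such that $r(0)=0$ and

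$$y(t):=y^0+t\bar y+t^2v+r(t)\quad\text{satisfies}\quad h_i(x(t),y(t))=0\quad i\in B. \tag{3}$$

(If $B=\varnothing$, take $r=0$.) Differentiating at $t=0$ gives $\langle a_i,r'(0)\rangle=-\ell_i(\bar y)=0$ for $i\in B$. Hence $r'(0)=0$, and $r(t)=t^2c+o(t^2)$ for some $c\in E$.

Since $\ell_i(\bar y)=0$ for $i\in J$, we have $b_i(z^0)=(a_i,-\langle a_i,\bar y\rangle)$ for these $i$. Thus $\{b_i(z^0):i\in B\}$ is a basis of $\operatorname{span}\{b_i(z^0):i\in J\}$. For $z$ near $z^0$, the vectors $b_i(z)$, $i\in B$, remain independent, so by $RMF_{\bar x}$ their span contains every $b_i(z)$, $i\in J$. The derivative

$$\frac{d}{dt}h_i(x(t),y(t))=\big\langle b_i(x(t),y(t)),\,(y'(t),1)\big\rangle$$

vanishes for $i\in B$, and therefore for all $i\in J$. Consequently, for small $t$,

$$h_i(x(t),y(t))=0\quad i\in J, \tag{4}$$

and (1) yields

$$q_i(\bar y,v+c)=0\quad i\in J. \tag{5}$$

By (2) and (5), $v+c+Mu\in\Gamma^2$ for large $M$. Thus $\Gamma^2\neq\varnothing$.

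(2) *For $v\in\Gamma^2$ the correction is $o(t^2)$.* In this case (5) shows that $\langle a_i,c\rangle=-q_i(\bar y,v)$ is zero for $i\in I_0$ and nonnegative for $i\in I^a$. The inequalities indexed by $I^-$ are strict at $\hat y$, so $\hat y-\delta c\in\Gamma$ for small $\delta>0$. By the definition of $I^a$, this forces $\langle a_i,c\rangle=0$ for all $i\in J$. Since $c\in E$, we obtain $c=0$.

(3) *The remaining inequalities.* Take $v=\bar v+\varepsilon u$ with $\bar v\in\Gamma^2$ and $\varepsilon>0$. By (2), such vectors form a dense subset of $\Gamma^2$ and satisfy $q_i(\bar y,v)<0$ for $i\in I^2\setminus I^a$. The arc (3) has the required expansion because $c=0$, and it satisfies (4). For each $i\in I\setminus I^a$, the first nonzero coefficient in (1) is negative: it is $h_i(z^0)$ if $i\notin I(z^0)$, it is $\ell_i(\bar y)$ if $i\in I(z^0)\setminus I^2$, and it is $q_i(\bar y,v)$ otherwise. Hence $y(t)\in F(x(t))$ for small $t\geq0$. □

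## 4 First- and Second-Order Derivatives of the Value Function

Let $L(z,\lambda):=f(z)+\sum_{i=1}^p\lambda_ih_i(z)$ and

$$\Lambda(z^0):=\{\lambda:\ \nabla_yL(z^0,\lambda)=0,\quad\lambda_i\ge0\ \ i\in I(z^0),\quad\lambda_i=0\ \ i\in I\setminus I(z^0)\}.$$

Denote by $\Gamma^*(z^0;\bar x)$ the set of minimizers of $\ell_0$ on $\Gamma(z^0;\bar x)$, and by $\Lambda^2(z^0;\bar x)$ the set of maximizers of $\langle\nabla_xL(z^0,\lambda),\bar x\rangle$ on $\Lambda(z^0)$. The critical cone is

$$D(z^0):=\{e\in\Gamma(z^0;0):\langle\nabla_y f(z^0),e\rangle\le0\}.$$

**Definition 4.1** ([6, 10]) The condition $SSOSC_{\bar x}$ holds at $z^0$ iff $\Lambda(z^0)\ne\varnothing$ and

$$\sup_{\lambda\in\Lambda^2(z^0;\bar x)}\langle e,\nabla^2_{yy}L(z^0,\lambda)e\rangle>0\quad\text{for all }e\in D(z^0)\setminus\{0\}.$$

*In the three lemmas below we assume (A), and we assume that $RMF_{\bar x}$ and $SSOSC_{\bar x}$ hold at $z^0=(x^0,y^0)$ for every $y^0\in\omega(x^0)$.*

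We use linear programming duality in its usual form: if a linear program and its dual are both feasible, then both have optimal solutions and their values coincide.

**Lemma 4.1** *For $y^0\in\omega(x^0)$ and $\bar y\in\Gamma^*(z^0;\bar x)$, the following extrema are attained and equal:*

$$\alpha(y^0):=\min_{\Gamma(z^0;\bar x)}\ell_0=\max_{\lambda\in\Lambda(z^0)}\langle\nabla_xL(z^0,\lambda),\bar x\rangle, \tag{6}$$

$$\beta(y^0,\bar y):=\min_{\bar v\in\Gamma^2(z^0,\bar z;\bar x)}2\Phi(z^0,\bar z,\bar v)=\max_{\lambda\in\Lambda^2(z^0;\bar x)}\langle\bar z,\nabla^2_{zz}L(z^0,\lambda)\bar z\rangle. \tag{7}$$

*Proof* The programs in (6) are dual to each other, and both are feasible by hypothesis. This proves (6) and shows that $\Gamma^*(z^0;\bar x)$ and $\Lambda^2(z^0;\bar x)$ are nonempty. For $\bar y\in\Gamma^*(z^0;\bar x)$ and $\lambda\in\Lambda(z^0)$,

$$\langle\nabla_xL(z^0,\lambda),\bar x\rangle=\langle\nabla_zL(z^0,\lambda),\bar z\rangle=\alpha(y^0)+\sum_{i\in I(z^0)}\lambda_i\ell_i(\bar y),$$

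and every term of the sum is nonpositive. So $\Lambda^2(z^0;\bar x)$ consists of those $\lambda\in\Lambda(z^0)$ that vanish on $I\setminus I^2(z^0,\bar z)$. The programs in (7) are therefore dual to each other as well, and the first is feasible by Theorem 3.1. □

Call $(y^0,\bar y)$ an *admissible pair* if $y^0\in\omega(x^0)$ and $\bar y\in\Gamma^*(z^0;\bar x)$. Such pairs exist by (A) and (6).

**Lemma 4.2** *For every admissible pair, as $t\downarrow0$,*

$$\varphi(x(t))\le\varphi(x^0)+t\,\alpha(y^0)+\tfrac12t^2\beta(y^0,\bar y)+o(t^2). \tag{8}$$

*Proof* Along each arc of Theorem 3.1 we have $\varphi(x(t))\le f(x(t),y(t))$. By (1) with $i=0$,

$$\limsup_{t\downarrow0}\,2t^{-2}\big[\varphi(x(t))-\varphi(x^0)-t\alpha(y^0)\big]\le2\Phi(z^0,\bar z,v).$$

This holds on a dense subset of $\Gamma^2(z^0,\bar z;\bar x)$, and hence on the whole set. It remains to minimize over $v$. □

**Lemma 4.3** *Every sequence $t_k\downarrow0$ has a subsequence along which, for some admissible pair,*

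$$\varphi(x(t_k))\ge\varphi(x^0)+t_k\,\alpha(y^0)+\tfrac12t_k^2\beta(y^0,\bar y)+o(t_k^2). \tag{9}$$

*Proof* Choose $y^k\in\omega(x(t_k))$ and put $z^k:=(x(t_k),y^k)$. By (A), we may assume that $y^k\to y^0\in F(x^0)$. Applying (8) to any admissible pair gives $f(z^0)=\lim\varphi(x(t_k))\le\varphi(x^0)$, so $y^0\in\omega(x^0)$. Applying (8) at this $y^0$ gives a constant $C$ such that, for large $k$,

$$\Delta_k:=f(z^k)-f(z^0)-t_k\alpha(y^0)\le Ct_k^2. \tag{10}$$

Put $\rho_k:=t_k+|y^k-y^0|$. Passing to a further subsequence, we have $(t_k,y^k-y^0)/\rho_k\to(\tau,e)$, where $\tau\geq 0$ and $\tau+|e|=1$. Thus $(z^k-z^0)/\rho_k\to\zeta:=(\tau\bar x,e)$. Dividing (10) and the constraints at $z^k$ by $\rho_k$, we obtain in the limit

$$\langle\nabla f(z^0),\zeta\rangle\le\tau\alpha(y^0),\qquad\langle\nabla h_i(z^0),\zeta\rangle\le0\ \ i\in I(z^0),\qquad\langle\nabla h_i(z^0),\zeta\rangle=0\ \ i\in I_0. \tag{11}$$

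For each fixed $\lambda\in\Lambda^2(z^0;\bar x)$,

$$L(z^k,\lambda)\le f(z^k),\qquad L(z^0,\lambda)=f(z^0),\qquad\langle\nabla_zL(z^0,\lambda),z^k-z^0\rangle=t_k\alpha(y^0).$$

Taylor's formula for $L(\cdot,\lambda)$ therefore gives

$$\Delta_k\ge\tfrac12\rho_k^2\langle\zeta,\nabla^2_{zz}L(z^0,\lambda)\zeta\rangle+o(\rho_k^2). \tag{12}$$

Suppose that $\tau=0$. Then $e\in D(z^0)\setminus\{0\}$ by (11), and $t_k^2=o(\rho_k^2)$. So (10) and (12) imply $\langle e,\nabla^2_{yy}L(z^0,\lambda)e\rangle\le0$ for every $\lambda\in\Lambda^2(z^0;\bar x)$, contrary to $SSOSC_{\bar x}$.

Hence $\tau>0$, and (11) says that $\bar y:=e/\tau\in\Gamma^*(z^0;\bar x)$. Now $\zeta=\tau\bar z$ and $\tau\rho_k/t_k\to1$. Taking in (12) a multiplier that attains the maximum in (7), we obtain (9). □

Following [10], let $\omega(x^0,\bar x)$ denote the set of those $y^0\in\omega(x^0)$ at which the outer minimum in the formula for the first derivative is attained, that is, the set of minimizers of $\alpha$ on $\omega(x^0)$.

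**Theorem 4.1** *Assume (A), and let $RMF_{\bar x}$ and $SSOSC_{\bar x}$ hold at $z^0=(x^0,y^0)$ for every $y^0\in\omega(x^0)$. Then $\varphi'(x^0;\bar x)$ and $\varphi''(x^0;\bar x)$ exist and are finite, and*

$$\begin{aligned}\varphi'(x^0;\bar x)&=\min_{y^0\in\omega(x^0)}\ \min_{\bar y\in\Gamma(z^0;\bar x)}\langle\nabla f(z^0),\bar z\rangle\\&=\min_{y^0\in\omega(x^0)}\ \max_{\lambda\in\Lambda(z^0)}\langle\nabla_xL(z^0,\lambda),\bar x\rangle,\end{aligned} \tag{13}$$

$$\begin{aligned}\varphi''(x^0;\bar x)=D^2_+\varphi(x^0;\bar x)&=\min_{y^0\in\omega(x^0,\bar x)}\ \min_{\bar y\in\Gamma^*(z^0;\bar x)}\ \min_{\bar v\in\Gamma^2(z^0,\bar z;\bar x)}2\Phi(z^0,\bar z,\bar v)\\&=\min_{y^0\in\omega(x^0,\bar x)}\ \min_{\bar y\in\Gamma^*(z^0;\bar x)}\ \max_{\lambda\in\Lambda^2(z^0;\bar x)}\langle\bar z,\nabla^2_{zz}L(z^0,\lambda)\bar z\rangle.\end{aligned} \tag{14}$$

*All the extrema are attained.*

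*Proof* Let $S\subset\mathbb R^2$ be the set of points $(\alpha(y^0),\beta(y^0,\bar y))$ over all admissible pairs. Take any sequence $t_k\downarrow0$. Lemma 4.3 provides a subsequence and a point $(\alpha^*,\beta^*)\in S$ for which (9) holds. By (8), for every $(\alpha,\beta)\in S$ we have, along this subsequence,

$$t_k\alpha^*+\tfrac12t_k^2\beta^*\le t_k\alpha+\tfrac12t_k^2\beta+o(t_k^2).$$

Hence $\alpha^*\le\alpha$, and $\beta^*\le\beta$ whenever $\alpha^*=\alpha$. Thus $(\alpha^*,\beta^*)$ is the lexicographic minimum of $S$. In particular, it does not depend on the sequence.

By (8) and (9), every sequence $t_k\downarrow0$ now has a subsequence along which

$$\varphi(x(t))=\varphi(x^0)+t\alpha^*+\tfrac12t^2\beta^*+o(t^2).$$

This expansion therefore holds as $t\downarrow0$, so $\varphi'(x^0;\bar x)=\alpha^*$ and $\varphi''(x^0;\bar x)=\beta^*$. Writing out the lexicographic minimum by means of (6) and (7) gives (13) and (14). □

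Theorem 4.1 contains [10, Theorem 4.1] and, by Remark 2.1, also [10, Theorem 4.2]. The next example shows that its hypotheses are strictly weaker than those of the latter.

**Example 4.1** Let $x\in\mathbb R$, $y\in\mathbb R^2$, $x^0=0$, $\bar x=1$, $f=y_1^2+y_2^2$, and take the four inequality constraints given by

$$h_1=y_1-x,\qquad h_2=x-y_1+y_2^2,\qquad h_3=y_2,\qquad h_4=-y_2.$$

Then $F(x)=\{(x,0)\}$, so (A) holds and $z^0=0$. Here $\Gamma(z^0;1)=\{(1,0)\}$ and $\Gamma(z^0;0)=\{0\}$, so all four inequalities are essentially active for both sets. The vectors

$$b_1=(1,0,-1),\qquad b_2=(-1,2y_2,1),\qquad b_3=-b_4=(0,1,0)$$

have rank 2 everywhere, which gives $RMF_{\bar x}$. The condition $SSOSC_{\bar x}$ holds because $0\in\Lambda(z^0)$ and $D(z^0)=\{0\}$. However, $\{b_1,b_2\}$ has rank 1 for $y_2=0$ and rank 2 otherwise, so $URMF_{\bar x}$ fails. Formulas (13) and (14) give $\varphi'(0;1)=0$ and $\varphi''(0;1)=2$, in agreement with $\varphi(x)=x^2$.

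## 5 Conclusions

The formulas of [10] for the directional derivatives of the value function have been derived from one construction of feasible arcs and one compactness argument, with no error bound and no reformulation of the constraints.

The same proof gives a stronger conclusion. Under (A), and with $RMF_{\bar x}$ and $SSOSC_{\bar x}$ at every unperturbed solution, the value function has a full second-order expansion in the direction $\bar x$, and all extrema in the formulas for its coefficients are attained. The uniform condition $URMF_{\bar x}$ is not needed.
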